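# SHARP LARGE DEVIATION PROBABILITIES OF U-STATISTICS IN THE NON I.I.D. CASE

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** For non-degenerate $U$-statistics of fixed degree in independent, not necessarily identically distributed observations, we evaluate the probability of a deviation of size $a$, for all $a$ up to a small constant, with relative error $O(a+n^{-1/2})$. At a fixed small level, under a non-lattice condition, we find the exact constant. Our moment assumption is weaker than Cramér's condition on the kernel. In the i.i.d. case it is necessary and sufficient for the expansion to hold in both tails.

*AMS subject classification:* 60F10.

*Key words and phrases:* Large deviation, $U$-statistic, Hoeffding decomposition, conjugate distribution.

## 1. INTRODUCTION

Large deviations of $U$-statistics have been studied mainly for i.i.d. observations. On the logarithmic scale, Eichelsbacher and Löwe (1995) treated kernels with all exponential moments, Nikitin and Ponikarov (1999) expanded the rate at small levels for bounded kernels, and Bhattacharya, Deb and Mukherjee (2022) allowed weights depending on the indices. For approximations with small relative error, with bounded or exponentially integrable kernels, see Vandemaele (1982), Aleshkyavichene (1990), Keener, Robinson and Weber (1998) and Borovskikh and Weber (2003). Without identical distributions, and even under local dependence, Cai, Zhang and Zhang (2026, Theorem 2.3) assume a uniform exponential moment and reach deviations of order $n^{1/6}$ standard deviations. For independent observations we reach order $n^{1/2}$, and the kernel need not have any exponential moment.

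Let $X_1,\dots,X_n$ be independent with laws $F_1,\dots,F_n$, and let

$$U_n=\binom nr^{-1}\sum_{|I|=r}\phi(X_I),$$

where $\phi$ is symmetric and $E\phi(X_I)=0$ for every $r$-subset $I$ of $\{1,\dots,n\}$. Put

$$\psi_i(x)=\binom{n-1}{r-1}^{-1}\sum_{I\ni i}E[\phi(X_I)\mid X_i=x],\qquad \sigma_n^2=n^{-1}\sum_iE\psi_i^2(X_i),$$

$$P_n(a)=P(U_n>r\sigma_na),\qquad P_n^*(a)=P\Big(\sum_i\psi_i(X_i)>n\sigma_na\Big).$$

Write $d_m=\sup_n\binom nr^{-1}\sum_IE|\phi(X_I)|^{2m}$. Dasgupta (1984) stated that

$$P_n(a)=P_n^*(a)(1+o(1))\qquad\dots(1.1)$$

for fixed $a>0$, under a sub-Gaussian bound on $d_m$. He asked whether $d_m=O((2m)!)$ would be enough.

Relation (1.1) is false at fixed levels, as the logarithmic results above already imply. For instance, take independent random signs with mean $\bar X$ and $\phi=x_1+x_2+x_3+x_1x_2+x_1x_3+x_2x_3$. Then $U_n/3=\bar X+(n\bar X^2-1)/(n-1)$, so $P_n(a)/P_n^*(a)$ grows exponentially for every $0<a<1$.

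To state the correct formula, let $H$ denote relative entropy and define

$$J_n(a)=\inf\Big\{n^{-1}\sum_iH(Q_i|F_i):\ E_QU_n\ge r\sigma_na\Big\}.\qquad\dots(1.2)$$

The infimum is over product laws $Q=Q_1\times\dots\times Q_n$ with $dQ_i/dF_i\in L^2(F_i)$. Suppose that $\inf_n\sigma_n>0$ and that the moment condition in (2.2) below holds; $d_m=O((2m)!)$ is sufficient for the latter. Our main result (Theorem 1) is that, for some $a_0>0$ and uniformly in $0\le a\le a_0$,

$$P_n(a)=\{1-\mathcal N(a\sqrt n)\}\,e^{\,n\{a^2/2-J_n(a)\}}\,\{1+O(a+n^{-1/2})\},\qquad\dots(1.3)$$

where $\mathcal N$ is the standard normal distribution function.

It follows that (1.1) holds for $a=o(n^{-1/3})$, and in general in no wider zone. Theorem 2 gives the exact constant at fixed $a\le a_0$ under a non-lattice condition. Theorem 3 shows that in the non-degenerate i.i.d. case the moment condition cannot be weakened: exponential decay of $P(|U_n|>b)$ for a single $b$ already implies (1.3) for both tails.

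## 2. ESTIMATES OF THE REMAINDER UNDER A CHANGE OF MEASURE

Attach to each observation its label, $Y_i=(i,X_i)$. The kernel may depend on the labels and on $n$. For a product law $Q$, let $Q^{(i)}$ be the law of $Y_i$ and put $\bar Q=n^{-1}\sum_iQ^{(i)}$. Write $F=F_1\times\dots\times F_n$.

For labelled points $z_1,\dots,z_r$, let $\phi^\circ(z_1,\dots,z_r)$ equal $\phi$ if their labels are distinct, and $0$ otherwise. With $Z_{kj}$ independent of law $\bar F$, put

$$D_m=m^{-r}\sum_{j_1,\dots,j_r=1}^m\phi^\circ(Z_{1j_1},\dots,Z_{rj_r}).\qquad\dots(2.1)$$

Our assumption is

$$\sigma_n\ge\sigma>0,\qquad ED_m^{2m}\le K^{2m}\quad\text{for all }m\ge1.\qquad\dots(2.2)$$

Below, $C$, $c$ and the constants in $O(\cdot)$ are positive and depend only on $r,K,\sigma$, unless otherwise indicated.

The moment bound in (2.2) holds in each of the following cases.

(i) *Cramér's condition, $d_m\le K_0^m(2m)!$ for all $m$.* Here $E\exp(t|\phi^\circ|)\le2$ for some $t>0$. As in Hoeffding (1963), $D_m$ is an average of means of $m$ independent terms. Hence $E\exp(tm|D_m|)\le2^m$ and $ED_m^{2m}\le2^m(2m)!\,(tm)^{-2m}\le(3/t)^{2m}$.

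(ii) *$|\phi|\le w(x_1)\cdots w(x_r)$, with $n^{-1}\sum_iEe^{tw(X_i)}$ bounded for some $t>0$.* Here $|D_m|$ is at most a product of $r$ independent sample means, and (i) applies to each. An example is $x_1\cdots x_r-1$ for standard exponential observations, which has no exponential moment when $r\ge2$.

Put

$$\Phi=\frac{n^r}{n(n-1)\cdots(n-r+1)}\cdot\frac{\phi^\circ}{r\sigma_n},\qquad \Phi(\nu_1,\dots,\nu_r)=\int\Phi\,d\nu_1\cdots d\nu_r .$$

A function $f$ in place of a measure stands for $f\bar F$, and $\nu^k$ means $\nu$ repeated $k$ times. If $\hat F$ is the empirical measure of $Y_1,\dots,Y_n$, then $U_n/(r\sigma_n)=\Phi(\hat F^r)$.

We first compare moments at two sample sizes, in the spirit of Latała (1997). Partial sums $S_l$ of i.i.d. variables satisfy

$$\|S_l\|_p\le\|S_m-ES_m\|_p+|ES_m|\le3\|S_m\|_p\qquad(l\le m,\ p\ge1).\qquad\dots(2.3)$$

**Lemma 2.1:** *Let $\xi$ be the centred empirical measure of $N$ independent points whose laws have average $\nu$. Let $\hat\nu$ be the empirical measure of $m\le N$ independent draws from $\nu$. Then, for $v\in L^{2m}(\nu)$,*

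$$\|\xi(v)\|_{2m}\le20\,(m/N)^{1/2}\,\|\hat\nu(v)\|_{2m}.$$

*Proof:* Call the points $y_i$ and the draws $z_j$, and let $\varepsilon_i$ be independent random signs. Expand $E(\sum\varepsilon_iv(y_i))^{2m}$ and group the terms according to which indices coincide. Only partitions into $l\le m$ classes of even sizes $b_1,\dots,b_l$ contribute, and each contributes at most $N^l\prod_j\nu(v^{b_j})$.

For the draws, the same partition contributes exactly $m(m-1)\cdots(m-l+1)\prod_j\nu(v^{b_j})$, and the coefficient is at least $(m/e)^l$. Therefore

$$\Big\|\sum_{i\le N}\varepsilon_iv(y_i)\Big\|_{2m}\le(eN/m)^{1/2}\Big\|\sum_{j\le m}\varepsilon_jv(z_j)\Big\|_{2m}.$$

By symmetrization the left side is at least $\frac N2\|\xi(v)\|_{2m}$. Given the signs, the sum on the right is a difference of two sums of at most $m$ i.i.d. terms. By (2.3) its norm is at most $6m\|\hat\nu(v)\|_{2m}$. ∎

Both sides of (2.3), and of Lemma 2.1, involve the same exponent. By Fubini's theorem these inequalities can therefore be applied successively to independent arguments of $\Phi$. In this way (2.2) and (2.3) give

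$$\|\Phi\|_{L^{2m}(\bar F^r)}\le Cm^r,\qquad\|D_m\|_{4m}\le6^rK.$$

Let $\nu_1,\dots,\nu_r$ be probability measures whose densities have norm at most $2$ in $L^2(\bar F)$. Let $\hat\nu_k$ be independent empirical measures of $m$ draws from them. The joint density of the $rm$ draws has $L^2$ norm at most $2^{rm}$, so the Cauchy–Schwarz inequality gives

$$\|\Phi(\hat\nu_1,\dots,\hat\nu_r)\|_{2m}\le C.\qquad\dots(2.4)$$

Call a product law $Q$ *admissible* if $\bar Q=f\bar F$ with $\|f\|_{L^2(\bar F)}\le2$. The densities $f$ of admissible laws form a closed set $\mathcal F\subset L^2(\bar F)$. Put $u_f=r\Phi(\,\cdot\,,f,\dots,f)$. With norms taken under $\bar F$, we have for $f,f'\in\mathcal F$

$$\bar F(e^{c|u_f|})\le2,\qquad\|u_f-u_{f'}\|_{16}\le C\|f-f'\|_2.\qquad\dots(2.5)$$

Indeed, (2.3) with $l=1$, Jensen's inequality and (2.4) give $\|u_f\|_{2m}\le Cm$ for every $m$, which is the first bound. The second follows from $\Phi\in L^{16}$ by Cauchy–Schwarz.

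Fix an admissible $Q$. For $z=(i,x)$ let $\delta_z^\circ=\delta_z-Q^{(i)}$, where $\delta_z$ is the unit mass at $z$. Put

$$\xi=\hat F-\bar Q=n^{-1}\sum_i\delta^\circ_{Y_i},\qquad V_k=\Phi(\xi^k,\bar Q^{r-k}).$$

Since $\Phi$ vanishes when two labels coincide, the binomial expansion of $\Phi((\bar Q+\xi)^r)$ is the Hoeffding decomposition under $Q$:

$$nU_n/(r\sigma_n)=n\Phi(\bar Q^r)+L+R,\qquad\dots(2.6)$$

$$L=\sum_i\eta(Y_i),\qquad\eta(z)=r\Phi(\delta_z^\circ,\bar Q^{r-1}),\qquad R=n\sum_{k=2}^r\binom rkV_k .$$

Here $\eta$ is $u_f$ centred, under $Q$, within each label. By (2.5) and the Jensen and Cauchy–Schwarz inequalities, $\bar Q(e^{c|\eta|})\le C$.

It follows that $\sum_iE_Q\eta^4(Y_i)\le Cn$, and that $E_Qe^{\lambda L}\le e^{C\lambda^2n}$ for $|\lambda|\le c$. Using $\lambda=\pm3c'$ with $c'$ small, and renaming $c'$, we get

$$E_Q(e^{c|L|};\,|L|>n)\le2e^{-cn}.\qquad\dots(2.7)$$

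**Lemma 2.2:** *Assume (2.2) and let $Q$ be admissible.*

(a) *Under $Q$, $\|V_k\|_{2m}\le C(m/n)^{k/2}$ for $1\le m\le n$. In particular $\|R\|_{2m}\le Cm$.*

(b) *If $Q'$ is a product law with square integrable densities with respect to $F$, and $H(Q'|Q)\le n$, then $|E_{Q'}R|\le C\,H(Q'|Q)$.*

*Proof:* Let $\xi_1,\dots,\xi_k$ be independent centred empirical measures, each of $N$ independent points with average law $\bar Q$. Apply Lemma 2.1 to each of them, and then Jensen's inequality and (2.4). This gives

$$\|\Phi(\xi_1,\dots,\xi_k,\bar Q^{r-k})\|_{2m}\le C(m/N)^{k/2}\qquad(m\le N).\qquad\dots(2.8)$$

(a) We use the random partition argument of decoupling theory (de la Peña and Giné, 1999). Colour the labels independently and uniformly with $k$ colours, and let $\xi_{(l)}$ be the part of $\xi$ carried by colour $l$. Only distinct labels contribute to $V_k$. Hence $V_k$ is $k^k$ times the average over colourings of $\Phi(\xi_{(1)},\dots,\xi_{(k)},\bar Q^{r-k})$.

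For a fixed colouring, this variable has the law of a conditional expectation of $\Phi(\xi_1,\dots,\xi_k,\bar Q^{r-k})$, where the $\xi_l$ are independent copies of $\xi$. Now apply (2.8) with $N=n$.

(b) Put $h=H(Q'|Q)/n=H(\bar Q'|\bar Q)\le1$ and

$$w=E_{Q'}V_k=\Phi((\bar Q'-\bar Q)^k,\bar Q^{r-k}).$$

It suffices to prove $|w|\le Ch^{k/2}$. We may assume $w\ne0$, so that $h>0$.

Take $k$ independent i.i.d. samples of size $N$. Let $\xi_l$ be the empirical measure of the $l$-th sample minus $\bar Q$, and consider the event $|\Phi(\xi_1,\dots,\xi_k,\bar Q^{r-k})|>|w|/2$. If the samples come from $\bar Q'$, its probability $q_N$ tends to $1$ by the law of large numbers. If they come from $\bar Q$, then by (2.8) with $m=\lceil Nh\rceil$ its probability satisfies

$$p_N\le\{2C(m/N)^{k/2}/|w|\}^{2m}.$$

The entropy inequality gives $q_N\log(1/p_N)\le kNh+\log2$. Dividing by $2m$ and letting $N\to\infty$, we obtain $|w|\le2Ce^{k/2}h^{k/2}$. ∎

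The next lemma says that confining $L$ to a short interval does not inflate the remainder. Setting aside a block of observations is a familiar device in Berry–Esseen theorems for $U$-statistics (Callaert and Janssen, 1978).

**Lemma 2.3:** *Assume (2.2), and let $Q$ be admissible with $\operatorname{Var}_QL\ge n/2$. Let $\Delta$ be an interval of length $1$, and let $W$ be a sum of functions of at most $r$ observations each. Then, with norms under $Q$ and for $p\ge1$,*

$$E_Q(|W|^p;\,L\in\Delta)\le Cn^{-1/2}(2^{r+1}\|W\|_p)^p,\qquad\dots(2.9)$$

$$Q(L\in\Delta,\ |R|\ge y)\le Cn^{-1/2}e^{-cy}\qquad(0\le y\le n).\qquad\dots(2.10)$$

*Proof:* We may take $n$ large. The fourth moment bound shows that each $\eta(Y_i)$ has variance at most $C\sqrt n$. So the labels can be split into $r+1$ blocks, each contributing at least $cn$ to $\operatorname{Var}_QL$. By the Berry–Esseen theorem, the part of $L$ from any one block falls in a given unit interval with probability at most $Cn^{-1/2}$.

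Let $E_b$ integrate out the variables in block $b$. Each term of $W$ misses some block, so $\prod_b(1-E_b)W=0$. Thus $W$ is a signed sum of fewer than $2^{r+1}$ conditional expectations $W'$ of $W$, each independent of some block. Conditioning on the variables outside that block gives

$$E_Q(|W'|^p;\,L\in\Delta)\le Cn^{-1/2}\|W\|_p^p .$$

Minkowski's inequality now gives (2.9).

For (2.10), use (2.9) with $W=R$ and $p=2m$, together with Lemma 2.2(a) and Markov's inequality. Take $m=\lfloor c'y\rfloor$ with $c'$ small. If $m=0$, use (2.9) with $W=1$. ∎

## 3. RESULTS ON LARGE DEVIATION PROBABILITIES

We choose $Q$ to be the exponential tilt of $F$ by the linear part of $U_n$ computed under $Q$ itself. For i.i.d. observations this idea is due to Keener, Robinson and Weber (1998), and the corresponding equation also appears in Nikitin and Ponikarov (1999).

Let $\Pi$ be conditional expectation given the label under $\bar F$, and put $\Gamma(v)=e^v/\Pi e^v$. Let $g=u_1$, that is, $g(i,x)=\psi_i(x)/\sigma_n$. Then $\Pi g=0$ and $\|g\|_2=1$. Expanding the multilinear form gives, for $f\in\mathcal F$,

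$$\Phi(f,\dots,f)=\bar F(gf)+\binom r2\Phi(f-1,f-1,\bar F^{r-2})+O(\|f-1\|_2^3).\qquad\dots(3.1)$$

The constant $a_0$ below depends only on $r,K,\sigma$, and will be decreased finitely many times.

**Lemma 3.1:** *Assume (2.2). For $0\le a\le a_0$ the infimum (1.2) is attained at exactly one $Q$. This $Q$ is admissible, and its density satisfies $f=\Gamma(\theta u_f)$ for some $\theta=a+O(a^2)$. Moreover,*

$$\Phi(\bar Q^r)=a,\qquad\|f-1-ag\|_2\le Ca^2,\qquad\operatorname{Var}_QL=n(1+O(a)),$$

$$dQ/dF=\exp\{nJ_n(a)+\theta L\}.\qquad\dots(3.2)$$

*Proof:* Consider the convex set of functions $v$ with $\bar F(e^{32|v|})\le2$. Jensen's inequality gives $\Gamma(v)\le e^v\,\Pi e^{-v}$, so $\|\Gamma(v)\|_{16}\le2$ on this set.

The first two derivatives of $\Gamma$ in a direction $w$ are $\Gamma\tilde w$ and $\Gamma\{\tilde w^2-\Pi(\Gamma\tilde w^2)\}$, where $\tilde w=w-\Pi(\Gamma w)$. Since $\|\tilde w\|_8\le3\|w\|_{16}$, Hölder's inequality gives, on the same set,

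$$\|\Gamma(v)-\Gamma(v')\|_4\le C\|v-v'\|_{16},\qquad\|\Gamma(v)-1-(v-\Pi v)\|_2\le C\|v\|_{16}^2.\qquad\dots(3.3)$$

By (2.5) and (3.3), for small $\theta\ge0$ the map $f\mapsto\Gamma(\theta u_f)$ sends $\mathcal F$ into itself and contracts $L^2$ distances by a factor $\frac12$. Its fixed point $f_\theta$ is Lipschitz in $\theta$. The same bounds give, in turn,

$$\|f_\theta-1\|_4\le C\theta,\qquad\|u_{f_\theta}-g\|_{16}\le C\theta,\qquad\|f_\theta-1-\theta g\|_2\le C\theta^2.$$

By (3.1), the continuous function $\Phi(f_\theta,\dots,f_\theta)$ equals $\theta+O(\theta^2)$. It therefore takes the value $a$ at some $\theta=a+O(a^2)$.

Take this $\theta$. Write $f=f_\theta$ and $u=u_f$, and let $Q$ be the corresponding product law. Then

$$n^{-1}\operatorname{Var}_QL=\bar F(fu^2)-\|\Pi(fu)\|_2^2=1+O(a),$$

$$\log(dQ/dF)=H(Q|F)+\theta L,\qquad H(Q|F)\le n\|f-1\|_2^2\le Cna^2.$$

It remains to show that $Q$ is the unique minimizer. Let $Q'$ be a competitor in (1.2) with $H(Q'|F)\le H(Q|F)$. Then

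$$0\ge H(Q'|F)-H(Q|F)=H(Q'|Q)+\theta E_{Q'}L.\qquad\dots(3.4)$$

The entropy inequality $c\bar Q'(|u|)\le H(\bar Q'|\bar F)+\log\bar F(e^{c|u|})$, applied also to $\bar Q$, shows that

$$|E_{Q'}L|=n|\bar Q'(u)-\bar Q(u)|\le Cn.$$

Hence $H(Q'|Q)\le C\theta n\le n$. By (2.6), the constraint in (1.2) and Lemma 2.2(b),

$$E_{Q'}L\ge-E_{Q'}R\ge-C\,H(Q'|Q).$$

So (3.4) gives $(1-C\theta)H(Q'|Q)\le0$, and $Q'=Q$. ∎

From now on $Q,\theta,\eta,L,R$ refer to this minimizer. By (2.6) and (3.2),

$$P_n(a)=e^{-nJ_n(a)}\,E_Q(e^{-\theta L};\,L+R>0).\qquad\dots(3.5)$$

**Theorem 1:** *Assume (2.2). There are $a_0>0$ and $C$, depending only on $r,K,\sigma$, such that for all $n\ge r$ and $0\le a\le a_0$,*

$$\left|\frac{P_n(a)}{\{1-\mathcal N(a\sqrt n)\}\exp[n\{a^2/2-J_n(a)\}]}-1\right|\le C(a+n^{-1/2}).$$

*Proof:* The events $L+R>0$ and $L>0$ can differ only when $|L|\le|R|$. So replacing the first by the second changes the expectation in (3.5) by at most

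$$\sum_{j=0}^ne^{\theta(j+1)}Q(j\le|L|<j+1,\ |R|\ge j)+E_Q(e^{\theta|L|};\,|L|>n).$$

By (2.10) and (2.7) this is $O(n^{-1/2})$ when $a_0$ is small.

Let $s^2=\operatorname{Var}_QL$ and $M(y)=e^{y^2/2}\{1-\mathcal N(y)\}$. The function $e^{-\theta y}1(y>0)$ has total variation at most $2$, so the Berry–Esseen theorem gives

$$E_Q(e^{-\theta L};\,L>0)=M(\theta s)+O(n^{-1/2}).$$

For $y\ge0$ we have $M(y)\ge c/(1+y)$ and $|M'(y)|\le C/(1+y)^2$. With $x=a\sqrt n$, Lemma 3.1 gives $\theta s=x(1+O(a))$. Hence

$$M(\theta s)=M(x)(1+O(a)),\qquad n^{-1/2}\le C(a+n^{-1/2})M(x).$$

Substitution in (3.5) completes the proof. ∎

We can now determine when (1.1) is true. For $r\ge2$ put

$$\gamma_n=\binom r2\Phi(g,g,\bar F^{r-2})=\frac{r-1}{2\sigma_n^3}\operatorname{Av}E\big[\phi(X_{i_1},\dots,X_{i_r})\,\psi_{i_1}(X_{i_1})\,\psi_{i_2}(X_{i_2})\big],$$

where Av is the average over ordered $r$-tuples of distinct indices. In the example of Section 1, $\gamma_n=1$.

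**Corollary:** *Assume (2.2) with $K,\sigma$ free of $n$. For large $n$, uniformly in $0\le a\le a_0$,*

$$\log\{P_n(a)/P_n^*(a)\}=\gamma_nna^3+O(na^4+a+n^{-1/2}).$$

*Thus (1.1) holds for $0\le a=a_n=o(n^{-1/3})$. If $\inf_n|\gamma_n|>0$, there is $a_1>0$ such that (1.1) holds for no other sequence in $[0,a_1]$.*

*Proof:* By (2.5), the kernel $g$ of degree one satisfies Cramér's condition. So Lemma 3.1 and Theorem 1 apply to $P_n^*$, with a rate $J_n^*$.

For this kernel $f_\theta=\Gamma(\theta g)$, and $J_n^*(b)=\theta b-\Lambda(\theta)$ at $b=\Lambda'(\theta)$, where $\Lambda(\theta)=\bar F(\log\Pi e^{\theta g})$. Hence $dJ_n^*/db=\theta=b+O(b^2)$.

If $f\in\mathcal F$ and $f=1+ag+O(a^2)$ in $L^2$, then (3.1) reads

$$\Phi(f,\dots,f)=\bar F(gf)+\gamma_na^2+O(a^3).$$

Apply this to the minimizer for $J_n(a)$, and to the minimizer for $J_n^*(a-\gamma_na^2+C_1a^3)$. Take $C_1$ large, and then $a_0\le1/C_1$. Using each minimizer as a competitor in the other problem gives

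$$J_n^*(a-\gamma_na^2-C_1a^3)\le J_n(a)\le J_n^*(a-\gamma_na^2+C_1a^3).$$

So $J_n^*(a)-J_n(a)=\gamma_na^3+O(a^4)$, and the formula follows from Theorem 1.

For the last assertion, note that $na^4\le a_1na^3$. Also $a+n^{-1/2}=o(na^3)$ along any subsequence on which $na^3$ stays away from zero. ∎

Under a uniform exponential moment, the validity of (1.1) for $a=o(n^{-1/3})$ also follows from Cai, Zhang and Zhang (2026).

At a fixed level the remainder contributes a constant factor. It involves a determinant, as in the Laplace approximations of Bolthausen (1986). Put

$$\kappa(z,z')=r(r-1)\Phi(\delta_z^\circ,\delta_{z'}^\circ,\bar Q^{r-2}),$$

with $\kappa=0$ if $r=1$. By Jensen's inequality, $\|\kappa\|_{L^3(\bar Q^2)}\le C$. Let $A$ be the integral operator on $L^2(\bar Q)$ with kernel $\kappa$, and let $\alpha_j$ be its eigenvalues. Write

$$\det{}_2(1-\lambda A)=\prod_j(1-\lambda\alpha_j)e^{\lambda\alpha_j},\qquad\Psi(\lambda,A)=\big\{2\pi\langle\eta,(1-\lambda A)^{-1}\eta\rangle\det{}_2(1-\lambda A)\big\}^{-1/2}.$$

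Take $a_0$ so small that $4a_0\|\kappa\|_2\le\frac12$ and $a/2\le\theta\le2a$. For $|\lambda|\le4a_0$, and self-adjoint $A'$ of Hilbert–Schmidt norm at most $\|\kappa\|_2$, the quantity $\Psi(\lambda,A')$ lies between two positive constants. It is also Lipschitz in $A'$ for that norm.

**Theorem 2:** *Assume (2.2) with $K,\sigma$ free of $n$, and fix $a\in(0,a_0]$. Let $\chi_i$ be the characteristic function of $\eta(Y_i)$ under $Q$. Suppose that*

$$\frac1{\log n}\ \inf_{1/T\le t\le T}\ \sum_{i=1}^n(1-|\chi_i(t)|)\to\infty\quad\text{for every }T>1.\qquad\dots(3.6)$$

*Then*

$$P_n(a)=\frac{\Psi(\theta,A)}{\theta\sqrt n}\,e^{-nJ_n(a)}\,(1+o(1)).$$

*Proof:* We first find the local behaviour of $(R,L+R)$ under $Q$. Fix $\epsilon\in(0,1)$ and smooth compactly supported functions $\rho,\beta$.

*Step 1: a reserved block.* For a set $B$ of labels, let $\tilde\eta$ and $\tilde\kappa$ be $\eta$ and $\kappa$ set to zero whenever a label lies in $B$. Put

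$$L_B=\sum_{i\in B}\eta(Y_i),\qquad\tau^2=n^{-1}\operatorname{Var}_QL_B,\qquad\chi_B=\prod_{i\in B}\chi_i.$$

Include each label in $B$ independently with probability $\epsilon$. Then:

- $\|\kappa-\tilde\kappa\|_2^2$ has mean at most $C\epsilon$;
- $\tau^2$ has mean at least $\epsilon/2$ and variance $O(1/n)$;
- $|\chi_B(t)|$ has mean at most $\exp\{-\epsilon\sum_i(1-|\chi_i(t)|)\}$.

By (3.6) and the Markov and Chebyshev inequalities, there is $T_n\to\infty$ such that for large $n$ we can fix $B$ with

$$\|\kappa-\tilde\kappa\|_2^2\le C\epsilon,\qquad\tau^2\ge\epsilon/4,\qquad\int_{1/T_n}^{T_n}|\chi_B(t)|\,dt\le1/n.\qquad\dots(3.7)$$

Let $\tilde L=L-L_B$ and $\tilde R=n^{-1}\sum_{i<j}\tilde\kappa(Y_i,Y_j)$. The term $k=2$ of $R$ is $n^{-1}\sum_{i<j}\kappa(Y_i,Y_j)$. So orthogonality and Lemma 2.2(a) give $\|R-\tilde R\|_2\le C(\sqrt\epsilon+n^{-1/2})$.

The function $\rho(z)\beta(y+z)$ is Lipschitz and has compact support. Hence (2.9) with $p=1$ gives

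$$\sqrt n\,\big|E_Q\rho(R)\beta(L+R)-E_Q\rho(\tilde R)\beta(L+\tilde R)\big|\le C_{\rho,\beta}(\sqrt\epsilon+n^{-1/2}).\qquad\dots(3.8)$$

*Step 2: smoothing by the block.* Let $\mathfrak n_\tau$ be the $N(0,\tau^2)$ density. Uniformly in $y$,

$$\sqrt n\,E_Q\beta(y+L_B)=\mathfrak n_\tau(y/\sqrt n)\int\beta+o(1).$$

This is the usual non-lattice local limit argument (Stone, 1965). For an integrable function with compactly supported Fourier transform, it follows by Fourier inversion. For $|t|\le c\epsilon$ one uses

$$|\chi_B(t)-e^{-n\tau^2t^2/2}|\le Cn|t|^3e^{-n\tau^2t^2/3}$$

(Petrov, 1975, Chapter V, Lemma 1), and for the remaining $t$ one uses (3.7). The function $\beta$ can be enclosed between two such functions with arbitrarily close integrals.

Condition on the observations outside $B$. Since $\tilde R$ is bounded where $\rho(\tilde R)\ne0$, we obtain

$$\sqrt n\,E_Q\rho(\tilde R)\beta(L+\tilde R)=E_Q\big[\rho(\tilde R)\,\mathfrak n_\tau(\tilde L/\sqrt n)\big]\int\beta+o(1).\qquad\dots(3.9)$$

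*Step 3: Gaussian replacement.* We use Lindeberg's method for multilinear forms (Rotar', 1979). Expand $\tilde\eta$ and $\tilde\kappa$ in orthonormal bases of the centred functions in the spaces $L^2(Q_i)$. For one $i$ at a time, replace the values of the basis functions at $X_i$ by independent standard normal variables.

The $i$-th step affects only the pair $(n^{-1/2}\tilde\eta(Y_i),\ n^{-1}\sum_j\tilde\kappa(Y_i,Y_j))$, and preserves its conditional mean and covariance. A centred function and its Gaussian replacement have the same variance, so a replacement multiplies a third absolute moment by at most an absolute constant.

Given the $i$-th variables, the sum over $j$ has independent centred terms. By the Marcinkiewicz–Zygmund inequality, the third absolute moment of the pair, before or after the step, is at most

$$Cn^{-3/2}E_Q|\eta(Y_i)|^3+Cn^{-5/2}\sum_jE_Q|\kappa(Y_i,Y_j)|^3.$$

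These bounds add up to $O(n^{-1/2})$. For fixed $\epsilon$ the function $\rho(z)\mathfrak n_\tau(y)$ has bounded third derivatives. By Taylor's formula, the expectation on the right of (3.9) therefore equals $\omega_{n,\epsilon}(\rho)+o(1)$, where the measure $\omega_{n,\epsilon}$ is defined by

$$\omega_{n,\epsilon}(\rho)=E[\rho(G_2)\,\mathfrak n_\tau(G_1)],\qquad G_1=G(\tilde\eta),\qquad G_2=\tfrac12\sum_j\tilde\alpha_j\{G(e_j)^2-1\}.$$

Here $G$ is the isonormal Gaussian process on $L^2(\bar Q)$, and $(\tilde\alpha_j,e_j)$ are the eigenpairs of the operator $\tilde A$ with kernel $\tilde\kappa$. The quadratic form takes this centred shape because $\tilde\kappa$ vanishes on equal labels.

The weight $e^{\lambda G_2}$ has mean $\det_2(1-\lambda\tilde A)^{-1/2}$. Under this weight, normalized, $G_1$ is centred normal with variance $\langle\tilde\eta,(1-\lambda\tilde A)^{-1}\tilde\eta\rangle$. Also $\tau^2=\|\eta-\tilde\eta\|^2$, $\tilde A(\eta-\tilde\eta)=0$ and $\eta-\tilde\eta\perp\tilde\eta$. Therefore, for $|\lambda|\le4a_0$,

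$$\int e^{\lambda z}\,\omega_{n,\epsilon}(dz)=\Psi(\lambda,\tilde A)=\Psi(\lambda,A)+O(\sqrt\epsilon).\qquad\dots(3.10)$$

*Step 4: passage to the limit.* By (3.10), every subsequence has a further subsequence along which $\theta\to\theta_*$, $\Psi(\theta,A)\to\Psi_*$, and $\omega_{n,\epsilon}$ converges weakly to some $\omega_\epsilon$ for each $\epsilon=\frac12,\frac13,\dots$. Let $\omega$ be a weak limit point of $\omega_\epsilon$ as $\epsilon\to0$. The cases $\lambda=\pm4a_0$ of (3.10) give uniform integrability, so

$$\int e^{\theta_*z}\,\omega(dz)=\Psi_*.$$

By (3.8), (3.9) and Step 3, $\sqrt n$ times the law of $(R,L+R)$ converges vaguely to $\omega(dz)\,dw$. In (3.5) we integrate $e^{\theta(z-w)}1(w>0)$, whose discontinuities form a null set for the limit.

It remains to control the tails. If $L<0<L+R$, then $|R|\ge|L|$. Split the range of $L$ into unit intervals and use (2.10) and (2.7). For each fixed $y>0$ and large $n$,

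$$\sqrt n\,E_Q(e^{-\theta L};\ L+R>0,\ |L|+|R|>2y)\le C\sum_{j\ge y-1}\big(e^{-\theta j}+e^{(\theta-c)j}\big)+C(1+y)e^{(\theta-c)y}+o(1).$$

Since $a/2\le\theta\le c/2$, this is uniformly small for large $y$. Consequently

$$\sqrt n\,E_Q(e^{-\theta L};\,L+R>0)\to\Psi_*/\theta_*,$$

and the theorem follows from (3.5). ∎

Suppose now that the observations are i.i.d. and the kernel is fixed. Being unique, the minimizer in Lemma 3.1 has identical factors. Thus, for $0\le a\le a_0$,

$$J_n(a)=\inf\Big\{H(Q_1|F_1):\int\phi\,dQ_1^r\ge r\sigma_1a\Big\},\qquad\dots(3.11)$$

where $\sigma_1^2=E\psi_1^2(X_1)$. This does not depend on $n$, and it is positive for $a>0$. Condition (3.6) then says that $\eta(Y_1)$ is non-lattice.

**Theorem 3:** *Let the $X_i$ be i.i.d., and let $\phi$ be a fixed integrable symmetric kernel with mean zero and $0<\sigma_1<\infty$. The following are equivalent.*

(a) *$\limsup_n n^{-1}\log P(|U_n|>b)<0$ for some $b>0$.*

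(b) *Condition (2.2) holds with $K$ free of $n$.*

(c) *There are $a_0>0$ and functions $J_\pm$, positive on $(0,a_0]$, such that uniformly in $0\le a\le a_0$,*

$$P(\pm U_n>r\sigma_1a)=\{1-\mathcal N(a\sqrt n)\}\,e^{\,n\{a^2/2-J_\pm(a)\}}\,\{1+O(a+n^{-1/2})\}.$$

*Proof:* Theorem 1 for $\pm\phi$, together with (3.11), shows that (b) implies (c). Clearly (c) implies (a).

Assume (a), and let the constants now depend on $\phi$ and $F_1$. For a finite set $B$ of indices put $\Sigma(B)=\sum_{I\subset B,\,|I|=r}\phi(X_I)$. There are $c$ and $N_0$ such that

$$P(|\Sigma(B)|>b|B|^r)\le e^{-c|B|}\quad\text{whenever }|B|\ge N_0.$$

Let $B_1,\dots,B_r$ be disjoint sets of size at most $m$, and let $B_0$ be a further disjoint set of any size $N\ge N_0$. By inclusion and exclusion,

$$S:=\sum_{i_1\in B_1,\dots,i_r\in B_r}\phi(X_{i_1},\dots,X_{i_r})=\sum_{\mathcal K\subset\{1,\dots,r\}}(-1)^{r-|\mathcal K|}\,\Sigma\Big(B_0\cup\bigcup_{k\in\mathcal K}B_k\Big).$$

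Hence $P(|S|>2^rb(N+rm)^r)\le2^re^{-cN}$ for all $N\ge N_0$. Since $S$ does not depend on $N$, integrating this tail bound gives $\|S\|_{2m}\le Cm^r$.

Colour the labels independently and uniformly with $r$ colours. The indicator that $i_1,\dots,i_r$ are distinct equals $r^r$ times the probability that $i_k$ has colour $k$ for every $k$. In the i.i.d. case the labels of the $Z_{kj}$ are independent of their values. So, given the labels, $m^rD_m$ is $r^r$ times an average of sums of the form $S$. Thus $\|D_m\|_{2m}\le C$, which is (b). ∎

*Comment:* Dasgupta's question has a negative answer for (1.1) at a fixed level. It has a positive answer for (1.1) in the zone $a=o(n^{-1/3})$, and for the corrected formula (1.3) on $0\le a\le a_0$.

Some restriction on $a$ is needed: for $r=1$ and random signs, $P_n(1)=0$ while $J_n(1)=\log2$. We have not determined the largest possible $a_0$ or the constant in the lattice case, and necessity of (2.2) is proved only for i.i.d. observations. It would be of interest to extend Theorem 2 to larger levels at which (1.2) has a unique non-degenerate minimizer.
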